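\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\Cov}{\mathsf{Cov}\,}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\begin{center}
\Large\textbf{Common Change in Panel Means without Mixing:\\ Minimax Detection Rates under Weak and Strict Stationarity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We determine how small a common change in panel means can be detected when the errors are stationary but need not be mixing or ergodic. There are $N$ panels of length $T$, with iid error vectors of known variance. Under the alternative, all means move in the same direction by at least $d$ standard deviations, at an unknown time at least $m\le T/3$ steps from both ends. For $N\ge2$ and weakly stationary errors, the minimax detection rate is
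\[
d\asymp\frac{1}{N\sqrt{\log\{1+N^{-1}\log(2m)\}}}.
\]
For $N\ge2$ and strictly stationary errors, it is $\{N\log(2m)\}^{-1/2}$. The bounds are non-asymptotic and are attained by tests that do not know $m$. For $N=1$, and for tests that use only the sum of the panels, the rate is $N^{-1/2}$ however long the panels are. Hence, uniformly over the errors, a small change cannot be detected in one panel of any length, but it can be detected in two. The required $m$ is then exponential in $d^{-2}$ under strict stationarity and doubly exponential under weak stationarity.
\end{quote}

\section{Introduction}
We study tests for a change that occurs at the same unknown time in the means of $N$ independent panels of length $T$. The setting is that of \citet{PP2015,PP2016}, whose errors are merely weakly stationary within a panel. For fixed $T$, their CUSUM and ratio statistics are consistent if the changes $\delta_i$ satisfy $N^{-1/2}|\sum_i\delta_i|\to\infty$. For a common size $\delta_i=d$, this reads $d\sqrt N\to\infty$. The question is how far this condition can be weakened when the panels get longer and the assumption on the errors stays the same.

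The theory known to us for long series restricts the dependence. Panel tests for linear processes are given by \citet{HH2012} and \citet{CHH2013}. Minimax bounds are available for Gaussian errors with a regular spectral density, see \citet{KSN2018} and \citet{EMPW2020}, and for Gaussian panels with a bound on the sum of the autocovariances, see \citet{LGS2021}. Without such restrictions the prospects look poor. Long memory imitates changes, cf.\ \citet{BHKS2006}, and equality of two ergodic processes cannot be tested consistently, cf.\ \citet{R2010}.

We find the minimax rate for changes of a common sign and errors of known variance, for every $N$. Length is of no use for one panel, but it helps as soon as there are two. How much it helps depends on the kind of stationarity. For fixed $N\ge2$ and a change in the middle third of the panels, the rate is $(\log\log T)^{-1/2}$ under weak stationarity and $(\log T)^{-1/2}$ under strict stationarity. The gap closes when $N$ reaches the order $\log T$.

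\section{Panel Change Point Model}
The observations are
\[
Y_{i,t}=\mu_i+\delta_if_\tau(t)+\sigma\eps_{i,t},\qquad f_\tau(t)=\mathcal I\{t>\tau\},\qquad 1\le i\le N,\ 1\le t\le T.
\]
The levels $\mu_i$ are unknown. The scale $\sigma$ is known, and we put $\sigma=1$; see Section~\ref{sec:disc} for the role of this condition. The first assumption below is that of \citet{PP2016}.

\begin{assump}[Weak stationarity]\label{A1}
The vectors $\eps_i=[\eps_{i,1},\ldots,\eps_{i,T}]^\top$ are iid, $\E\eps_{i,t}=0$, $\Var\eps_{i,t}=1$, and $\Cov(\eps_{i,s},\eps_{i,t})$ depends only on $|s-t|$.
\end{assump}

\begin{assump}[Strict stationarity]\label{A2}
Assumption~\ref{A1} holds and $\eps_i$ is a segment of a strictly stationary sequence.
\end{assump}

The \emph{null hypothesis} $H_0$ says that all $\delta_i$ are zero. For an integer $m\ge1$ and $d>0$, the \emph{alternative} is
\[
H_1(m,d):\quad m\le\tau\le T-m\quad\mbox{and}\quad\mbox{either }\min_i\delta_i\ge d\ \mbox{ or }\ \max_i\delta_i\le-d.
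\]
For a given error law, the risk of a possibly randomized test $\Phi$ is
\[
\Err(\Phi;m,d)=\sup_{H_0}\E\Phi+\sup_{H_1(m,d)}\E(1-\Phi).
\]
The two rates of interest are
\[
d_W(N,m)=\frac{1}{N\sqrt{\log\{1+N^{-1}\log(2m)\}}},\qquad d_S(N,m)=\frac1{\sqrt{N\log(2m)}}.
\]

\section{Test Statistics and Minimax Results}\label{sec:results}
Let $N\ge2$ and $\alpha\in(0,1)$. Put $n=\lfloor N/2\rfloor$, and let $\bar Y^{(1)}$ and $\bar Y^{(2)}$ be the averages of the first $n$ and of the next $n$ panels. With $t^*=\min(t,T-t)$, the possible dates are split into the blocks
\[
\TT_j=\{t:\ 2^j\le t^*<2^{j+1}\},\qquad j\ge0,
\]
and empty blocks are ignored. The letter $r$ always denotes a power of two, $r=1,2,4,\ldots$. For a series $y\in\mathbb R^T$, define
\[
D_ry(u)=\frac1r\sum_{s=1}^r(y_{u+s}-y_{u+1-s}),\quad u^*\ge r,\qquad\qquad
H_jy(t)=\frac1{j+1}\sum_{r\le2^j}D_ry(t),\quad t^*\ge2^j.
\]
Both filters remove constants. Moreover, $D_rf_\tau(u)=(1-|u-\tau|/r)_+$ and $H_jf_\tau(\tau)=1$. The filter $H_j$ is a dyadic analogue of the recovery of a jump from conjugate Fourier sums, due to \citet{L1920}.

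Firstly, we \emph{screen} the dates. Given $d>0$, call the pair $(r,u)$ \emph{marked} if $|D_ry(u)|>d/4$. For $R=2^{j-2}$ and $t^*\ge2R$, put
\[
K_j(t)=\sum_{r\le R}\Bigg[\frac1r\sum_{|u-t|\le r/2}\mathcal I\{(r,u)\mbox{ unmarked}\}+\sum_{r\le|u-t|\le R}\frac{r}{(u-t)^2}\,\mathcal I\{(r,u)\mbox{ marked}\}\Bigg],
\]
where an empty sum is zero. This score is small if $y$ looks like an isolated jump at $t$ on most scales. Its weights are modelled on the Littlewood--Paley function $g^*_\lambda$, see \citet[Chapter~IV]{S1970}. The retained dates are
\[
S_j(y)=\{t\in\TT_j:\ K_j(t)\le B\},\qquad B=\frac{2048}{\alpha nd^2}.
\]
Secondly, the retained dates are \emph{confirmed} on the other half of the panels. Below, $M$ and $j_0$ are large constants.

\medskip\noindent\emph{Test $\Phi_W$.} In block $j$, use $d=Md_W(N,2^j)$ and $k=\min\{n,\lceil\log2^{j+1}\rceil\}$. Form $k$ disjoint groups of size $\lfloor n/k\rfloor$ from the panels $n+1,\ldots,2n$. A group with average $y$ confirms the date $t$ if $|H_jy(t)|>d/2$. Reject if, for some $j$, a date in $S_j(\bar Y^{(1)})$ is confirmed by at least half of the groups.

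\medskip\noindent\emph{Test $\Phi_S$.} In block $j$, use $d=Md_S(N,2^j)$. Reject if $S_j(\bar Y^{(1)})\cap S_j(\bar Y^{(2)})\ne\emptyset$ for some $j\ge j_0$, or if the test $\Phi_W$ constructed for $\alpha/2$ rejects.

\medskip
The vote in $\Phi_W$ is the median-of-means device, see \citet{LM2019}. The size of $\Phi_S$ is controlled by shifting one series against the other, as in the independence test of \citet{H2020}.

\begin{theorem}[Upper Bounds]\label{upper}
For every $\alpha\in(0,1)$, there are constants $M$, $j_0$, $C$ depending only on $\alpha$ such that the following holds for all $N\ge2$, $T\ge2$ and $1\le m\le T/2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A1}, $\Phi_W$ has size at most $\alpha$ and power at least $1-\alpha$ on $H_1(m,Cd_W(N,m))$.
\item[(ii)] Under Assumption~\ref{A2}, $\Phi_S$ has size at most $\alpha$ and power at least $1-\alpha$ on $H_1(m,Cd_S(N,m))$.
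\end{enumerate}
\end{theorem}

Neither test depends on $m$, and no correlations are estimated. Next, we show that both rates are optimal, even among tests that are told the error law.

\begin{theorem}[Lower Bounds]\label{lower}
For every $\alpha\in(0,1)$, there is $c>0$ such that the following holds for all $N\ge1$, $m\ge1$ and $T\ge3m$.
\begin{enumerate}
\item[(i)] There are errors satisfying Assumption~\ref{A1} and $\max_t\E e^{|\eps_{i,t}|}\le9$ for which every test has $\Err(\Phi;m,cd_W(N,m))\ge1-\alpha$.
\item[(ii)] There are Gaussian errors satisfying Assumption~\ref{A2} for which every test has\\ $\Err(\Phi;m,cd_S(N,m))\ge1-\alpha$.
\end{enumerate}
\end{theorem}

For fixed $T$, both rates are of order $N^{-1/2}$, so the order of the condition in \citet{PP2016} cannot be improved. For long panels it can be improved under Assumption~\ref{A1} by the factor $[N\log\{1+N^{-1}\log(2m)\}]^{1/2}$, and by no more. This factor is of order $\sqrt{\log(2m)}$ if $N\ge\log(2m)$. For fixed $N\ge2$ and large $m$, it is only of order $\sqrt{\log\log m}$. The exponential moment in part (i) shows that heavy tails of the errors are not the reason.

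Call a test \emph{pooled} if it depends on the data only through the series $\sum_iY_{i,t}$. Examples are the CUSUM and ratio tests of \citet{PP2016} with any nonrandom critical values, including values computed from the true error law. If $N=1$, every test is pooled.

\begin{theorem}[Pooled Tests and a Single Panel]\label{pooled}
For all $N\ge1$, $m\ge1$, $T\ge3m$ and $d>0$, there are errors satisfying Assumption~\ref{A2} for which every pooled test has
\[
\Err(\Phi;m,d)\ge\max\left\{1-d\sqrt N,\ \frac1{2+2Nd^2}\right\}.
\]
\end{theorem}

The rate $N^{-1/2}$ is attained by the pooled statistic $N^{-1}\sum_i(Y_{i,T}-Y_{i,1})$, whose variance is at most $4/N$. Hence, $d\sqrt N\to\infty$ is necessary and sufficient for the existence of uniformly consistent pooled tests, whatever $T$ is. The gain in Theorem~\ref{upper} comes from checking that independent panels jump at the \emph{same} date, which cannot be seen from their sum.

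\section{Least Favourable Errors}\label{sec:lf}
We now construct the errors in Theorem~\ref{lower}. A step is split into a ramp and a narrow sawtooth. The ramp is hidden by Gaussian noise, and the sawtooth by a Poisson number of its copies.

Let $h_{r,u}(t)=(1-|t-u|/r)_+$, $q=\lfloor\log_2m\rfloor$ and $r_l=2^{q-l}$ for $0\le l\le q$. The function
\[
g=h_{r_0,m}+h_{r_0,m-r_0}+h_{r_0,m-2r_0}
\]
equals one on $\{1,\ldots,m\}$ and decreases linearly to zero at $m+r_0$. For a date $\tau=m+\sum_{l=1}^q\omega_lr_l$ with digits $\omega_l\in\{0,1\}$, put $\tau_l=m+\sum_{s\le l}\omega_sr_s$ and $u_l(\tau)=\tau_{l-1}+r_l$. The point $u_l(\tau)$ belongs to $U_l=\{m+r_l,m+3r_l,\ldots,m+r_0-r_l\}$. The Faber--Schauder expansion of the step is
\begin{equation}\label{FS}
f_\tau=1-g+\frac12\sum_{l=1}^q(-1)^{\omega_l}h_{r_l,u_l(\tau)}.
\end{equation}
Indeed, by induction, the right-hand side truncated at level $l$ is the ramp rising linearly from zero at $\tau_l$ to one at $\tau_l+r_l$.

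Fix $\ell\in\{0,\ldots,q\}$. Let $\Theta$ consist of the $2^\ell$ dates with $\omega_l=0$ for all $l>\ell$. They lie in $[m,2m-1]\subset[m,T-m]$. For $\theta\in\Theta$, the sawtooth
\[
\psi_\theta=\frac12\sum_{l>\ell}h_{r_l,u_l(\theta)}
\]
is the difference between $f_\theta$ and its ramp at level $\ell$. It takes values in $[0,1]$ and vanishes outside $(\theta,\theta+r_\ell)$. Given $d>0$, define
\begin{equation}\label{eta}
\eta=\frac{\xi_0}4\,g+\frac1{2\sqrt{\ell+1}}\sum_{l=1}^\ell\sum_{u\in U_l}\xi_{l,u}h_{r_l,u}+d\sum_{\theta\in\Theta}(P_\theta-p)\psi_\theta,\qquad p=\frac1{d^2q^2}.
\end{equation}
The variables $\xi$ are standard normal, the $P_\theta$ are Poisson with mean $p$, and all are independent. The last sum is omitted if $\ell=q$.

The vector $\eta$ is not stationary. However, Lemma~\ref{dom} in the Appendix gives a Toeplitz matrix $\Gamma$ with unit diagonal such that $\Var\eta\preceq\Gamma$, meaning that the difference is nonnegative definite. The errors $\eps_i$ are iid copies of
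\begin{equation}\label{lf}
\eta+\zeta,\qquad\zeta\sim\mathsf N(0,\Gamma-\Var\eta)\mbox{ independent of }\eta.
\end{equation}
They satisfy Assumption~\ref{A1}. Their Poisson jumps occur only at the fixed dates in $\Theta$, and the covariance matrix does not reveal this.

The construction also explains the rate. The ramps stay hidden while $\ell$ is small compared with $1/(Nd^2)$. The sawteeth stay hidden while $2^\ell$ is large compared with $(1+1/p)^N$. Both requirements can be met when $d$ is a small multiple of $d_W(N,m)$.

\section{Conclusions}
For iid panel errors of known variance and changes of a common sign, we have obtained the minimax detection rates under weak and under strict stationarity, up to constants. One panel gains nothing from its length, and neither does any pooled test. Two or more panels do gain. The two kinds of stationarity give the same rate exactly when $N$ is at least of order $\log(2m)$.

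\subsection{Discussion}\label{sec:disc}
Theorem~\ref{upper} remains true if only $\sigma\le1$ is known, since its proof uses only upper bounds on variances. Under Assumption~\ref{A1} some bound is indispensable, by the argument of \citet{BS1956}. Take an alternative with $\mu_i=0$ and $\delta_i=d$. With a small probability $\beta$, replace each panel by a Gaussian vector chosen so that the mixture has mean zero and covariance matrix $\sigma'^2I$. This is possible for large $\sigma'$. The result is a null model within total variation distance $N\beta$ of the alternative. Hence, if $\sigma$ is unrestricted, no test has power above its size against this alternative.

The results are uniform over the errors, and the least favourable laws depend on $N$, $m$, $T$ and $d$. They do not exclude better rates for a fixed error process. Changes of mixed signs, or changes in only some of the panels, are not covered. The constants in the tests are large and have not been optimized.

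\appendix
\section{Proofs}
For a given $m$, write
\[
L=\log(2m),\qquad x=L/N,\qquad\kappa=N\log(1+x),
\]
so that $d_W^2=1/(N\kappa)$ and $d_S^2=1/(NL)$. Since $\kappa$ increases in both $N$ and $L$, we have $\kappa\ge\log(1+\log2)>1/2$.

\begin{lemma}\label{filters}
Under Assumption~\ref{A1}, let $\bar\eps$ be the average of $n$ error vectors. Then $v_r=\Var D_r\bar\eps(u)$ does not depend on $u$, and
\[
\sum_rv_r\le\frac{32}{3n},\qquad\Var H_j\bar\eps(t)\le\frac{64}{n(j+1)^2}.
\]
\end{lemma}

\begin{proof}
By the Carath\'eodory--Toeplitz theorem, a nonnegative definite Toeplitz matrix with unit diagonal has entries $\int e^{\mathrm i(s-t)\lambda}\,\mathrm dF(\lambda)$ for some probability measure $F$. Hence,
\[
\Var\sum_ta_t\bar\eps_t=\frac1n\int\Big|\sum_ta_te^{\mathrm it\lambda}\Big|^2\mathrm dF(\lambda).
\]
With $z=|\sin(\lambda/2)|$, the transfer function of $D_r$ has modulus
\[
\frac{2\sin^2(r\lambda/2)}{rz}\le2\min\left\{rz,\frac1{rz}\right\},
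\]
and it vanishes if $z=0$. Over dyadic $r$, these bounds sum to at most $8$ and their squares sum to at most $32/3$.
\end{proof}

\begin{lemma}\label{cover}
Under Assumption~\ref{A1}, let $\bar Y$ be the average of $n$ panels. If $\tau\in\TT_j$ and the average change in these panels is at least $d$ in absolute value, then $\prob\{\tau\notin S_j(\bar Y)\}\le\alpha/2$.
\end{lemma}

\begin{proof}
The mean of $D_r\bar Y(u)$ is at least $d/2$ in absolute value for $|u-\tau|\le r/2$, and it is zero for $|u-\tau|\ge r$. Thus, every indicator in $K_j(\tau)$ is at most $16\{D_r\bar\eps(u)\}^2/d^2$. For each $r$, the weights in the two inner sums add up to at most $2$ and $4$, respectively. Lemma~\ref{filters} gives
\[
\E K_j(\tau)\le\frac{16}{d^2}\cdot6\cdot\frac{32}{3n}=\frac{\alpha B}2,
\]
and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{pack}
Let $j\ge2$ and let $y$ be any series. Every interval of length $R/2$ contains at most $9e^{20B}$ dates $t$ with $t^*\ge2R$ and $K_j(t)\le B$. Consequently, $|S_j(y)|\le144e^{20B}$ for all $j\ge0$.
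\end{lemma}

\begin{proof}
Let $S$ be the set of such dates in the interval, and suppose that it is nonempty. For $t\in S$, put
\[
V_t(\varrho)=\sum_{s\in S}\min\left\{1,\frac{\varrho^2}{(s-t)^2}\right\},
\]
where the term with $s=t$ equals one. Then $V_t(2)\le9$, $V_t(4R)=|S|$ and $1\le V_t(4r)/V_t(2r)\le4$. For $r\le R$ and an integer $u$, put
\[
a(r,u)=\#\{t\in S:|u-t|\le r/2\},\qquad b(r,u)=\sum_{s\in S:\ r\le|u-s|\le R}\frac{r^2}{(u-s)^2}.
\]
The pair $(r,u)$ contributes $a/r$ to $\sum_{t\in S}K_j(t)$ if it is unmarked, and $b/r$ if it is marked. Therefore,
\begin{equation}\label{share}
B|S|\ge\sum_{r\le R}\sum_u\frac{\min(a,b)}r=\sum_{t\in S}\sum_{r\le R}\frac1r\sum_{|u-t|\le r/2}\min\left\{1,\frac{b(r,u)}{a(r,u)}\right\}.
\end{equation}
Fix $t\in S$ and $|u-t|\le r/2$. Clearly, $a(r,u)\le V_t(2r)$. If $s\in S$ and $|s-t|>2r$, then $r\le|u-s|\le R$ and $|u-s|\le\frac54|s-t|$. Hence,
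\[
b(r,u)\ge\frac{16}{25}\sum_{s\in S:\ |s-t|>2r}\frac{r^2}{(s-t)^2}\ge\frac{16}{25}\cdot\frac{V_t(4r)-V_t(2r)}{12}\ge\frac{V_t(4r)-V_t(2r)}{20}.
\]
Because $V_t(4r)/V_t(2r)\le4$, it follows that
\[
\min\left\{1,\frac{b(r,u)}{a(r,u)}\right\}\ge\frac1{20}\left\{\frac{V_t(4r)}{V_t(2r)}-1\right\}\ge\frac1{20}\log\frac{V_t(4r)}{V_t(2r)}.
\]
The innermost sum in \eqref{share} has at least $r$ terms, and the logarithms telescope over $r$. We obtain $B\ge\frac1{20}\log(|S|/9)$.

Finally, $\TT_j$ is covered by $16$ intervals of length $R/2$ if $j\ge2$, and it has at most four elements if $j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If $\tau\in\TT_j$ and $m\le\tau^*$, then $\log(2m)\le2\log2^{j+1}$. Thus, $d_W(N,2^j)\le\sqrt2\,d_W(N,m)$, and the same holds for $d_S$. For the power, it is therefore enough to consider $\tau\in\TT_j$ and changes of a common sign that are at least the value $d$ used in block $j$. Within block $j$, the symbols $L$, $x$, $\kappa$ refer to $m=2^j$. In particular, $L=(j+1)\log2$. Note that $n\ge N/3$.

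(i) Here $d^2=M^2/(N\kappa)$, so $B\le6144\kappa/(\alpha M^2)$. For large $M$, Lemma~\ref{pack} gives
\begin{equation}\label{few}
|S_j(\bar Y^{(1)})|\le144e^{\kappa/24}.
\end{equation}
Since $\min(N,L)/3\le k\le2\min(N,L)$ and $L/(1+x)=NL/(N+L)$, we have
\begin{equation}\label{k}
\frac{L}{3(1+x)}\le k\le\frac{4L}{1+x}.
\end{equation}
Each group has at least $N/(6k)$ panels. Call a group \emph{bad at $t$} if its average error $\bar\eps$ satisfies $|H_j\bar\eps(t)|\ge d/2$. By Lemma~\ref{filters} and Chebyshev's inequality, this has probability at most
\[
\gamma=\frac{1536k}{NL^2d^2}\le\frac{6144}{M^2}\cdot\frac{\log(1+x)}{x(1+x)}.
\]
Let $z=e(1+x)$ and $\beta\in(0,1)$. The function $(1+x)^{3/4}\log(1+x)/x$ is bounded on $(0,\infty)$. Hence, $4\gamma\le\beta z^{-7/4}$ once $M$ exceeds a constant depending only on $\beta$.

Put $k'=\lceil k/2\rceil$. The groups are independent, so the probability that at least $k'$ of them are bad at $t$ is at most $2^k\gamma^{k'}\le\beta z^{-7k'/4}$. From \eqref{k} and $x\ge\log(1+x)$,
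\[
k'\log z\ge\frac{Nx\{1+\log(1+x)\}}{6(1+x)}\ge\frac\kappa6,\qquad z^{k'}\ge k'(1+x)\ge\frac L6.
\]
Writing $z^{-7k'/4}=z^{-k'/4}z^{-3k'/2}$, we arrive at
\begin{equation}\label{vote}
\prob\{\mbox{at least $k'$ groups are bad at $t$}\}\le\beta\min\left\{1,\ e^{-\kappa/24}(6/L)^{3/2}\right\}.
\end{equation}

Under $H_0$, a group confirms $t$ only if it is bad at $t$. The groups are independent of $\bar Y^{(1)}$. By \eqref{few} and \eqref{vote}, the size is at most
\[
144\beta\sum_{j\ge0}\left\{\frac6{(j+1)\log2}\right\}^{3/2}.
\]
Choose $\beta\le\alpha/2$ so that this is at most $\alpha$, and then choose $M$.

Under the alternative, every group that is not bad at $\tau$ confirms $\tau$. If fewer than $k'$ groups confirm $\tau$, at least $k-k'+1\ge k'$ are bad. Lemma~\ref{cover} and \eqref{vote} bound the probability of not rejecting by $\alpha/2+\beta\le\alpha$.

(ii) Now $d^2=M^2/(NL)$. For large $M$, we have $40B\le L/2$, that is, $e^{40B}\le2^{(j+1)/2}$. Let $j\ge2$ and suppose that $H_0$ holds. For all $t$ with $t^*\ge2R$, the score $K_j(t)$ is the same function of $y_{t-2R+1},\ldots,y_{t+2R}$. The series $\bar Y^{(2)}$ is strictly stationary, so the probability that its score at $t$ is at most $B$ does not depend on $t$.

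As $\TT_j$ is nonempty, $T\ge8R$, and the dates $2R,\ldots,6R$ all satisfy $t^*\ge2R$. By Lemma~\ref{pack}, at most $72e^{20B}$ of them have score at most $B$. Taking expectations gives
\[
\prob\{t\in S_j(\bar Y^{(2)})\}\le72e^{20B}2^{-j},\qquad t\in\TT_j.
\]
By independence of the two halves and Lemma~\ref{pack} again,
\[
\prob\{S_j(\bar Y^{(1)})\cap S_j(\bar Y^{(2)})\ne\emptyset\}\le144\cdot72\cdot2^{(1-j)/2}.
\]
Choose $j_0\ge2$ so that the sum over $j\ge j_0$ is at most $\alpha/2$. Together with part (i), this bounds the size by $\alpha$.

If $\tau\in\TT_j$ with $j\ge j_0$, then $\tau$ lies in both sets with probability at least $1-\alpha$, by Lemma~\ref{cover}. If $j<j_0$, then $m<2^{j_0}$, so $d_W(N,m)\le(2\log2^{j_0+1})^{1/2}d_S(N,m)$. In this case part (i) gives the power after $C$ is enlarged.
\end{proof}

\begin{lemma}\label{dom}
The vector $\eta$ in \eqref{eta} satisfies $\Var\eta\preceq\Gamma$, where $\Gamma$ is the covariance matrix of a segment of a stationary Gaussian sequence with unit variance.
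\end{lemma}

\begin{proof}
Let $Z_t$, $t\in\mathbb Z$, be the moving sum of $r$ consecutive iid standard normal variables, divided by $\sqrt r$. Let $\Gamma_r$ be the covariance matrix of $Z=[Z_1,\ldots,Z_T]^\top$. Then $\Cov(Z_t,Z_u)=h_{r,u}(t)$. If the points of a set $U\subset\mathbb Z$ are at least $r$ apart, the variables $Z_u$, $u\in U$, are orthonormal. Bessel's inequality for the linear combinations of $Z_1,\ldots,Z_T$ yields
\begin{equation}\label{bessel}
\sum_{u\in U}h_{r,u}h_{r,u}^\top\preceq\Gamma_r.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{bessel}, $gg^\top\preceq3\Gamma_{r_0}$. For each $l>\ell$, the points $u_l(\theta)$, $\theta\in\Theta$, are distinct elements of $U_l$. The same two inequalities give
\[
\sum_{\theta\in\Theta}\psi_\theta\psi_\theta^\top\preceq\frac q4\sum_{l>\ell}\Gamma_{r_l}.
\]
Consequently,
\[
\Var\eta\preceq\frac3{16}\Gamma_{r_0}+\frac1{4(\ell+1)}\sum_{l=1}^\ell\Gamma_{r_l}+\frac1{4q}\sum_{l=\ell+1}^q\Gamma_{r_l},
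\]
where the last term is absent if $\ell=q$. The diagonal of the right-hand side is constant and smaller than one. Adding a multiple of the identity gives $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use the errors \eqref{lf}. The null model with $\mu_i=0$ is compared with the alternatives $\mu_i=-d$, $\delta_i=d$, where $\tau$ is uniform on $\Theta$. By \eqref{FS}, adding $d(f_\tau-1)$ to a panel is the same as making the replacements
\[
\xi_0\mapsto\xi_0-4d,\qquad\xi_{l,u_l(\tau)}\mapsto\xi_{l,u_l(\tau)}+(-1)^{\omega_l}d\sqrt{\ell+1}\quad(1\le l\le\ell),\qquad P_\tau\mapsto P_\tau+1.
\]
The last replacement is omitted if $\ell=q$. Let $\Lambda_\tau$ be the likelihood ratio of the variables $(\xi,P,\zeta)$ of all $N$ panels after and before these replacements, and put $\Lambda=2^{-\ell}\sum_{\tau\in\Theta}\Lambda_\tau$. Under both hypotheses, the data are the same function of these variables. Hence, every test satisfies
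\begin{equation}\label{lecam}
\Err(\Phi;m,d)\ge\E\min(1,\Lambda)\ge1-\tfrac12(\E\Lambda^2-1)^{1/2},
\end{equation}
with expectations under the null model.

The second moment is computed as for paths in a binary tree, cf.\ \citet{ACHZ2008}. Put $v=Nd^2(\ell+1)$. For $\tau,\tau'\in\Theta$, let $G\le\ell$ be the number of leading digits among $\omega_1,\ldots,\omega_\ell$ on which they agree. If $\tau\neq\tau'$, their Gaussian shifts coincide at levels $l\le G$, are opposite at level $G+1$, and affect different variables at later levels. In all cases, the inner product of the shifts, summed over the panels, is at most $16v+vG$. The Gaussian variables therefore contribute a factor of at most $e^{16v+vG}$ to $\E\Lambda_\tau\Lambda_{\tau'}$.

The likelihood ratio of $P_\tau+1$ to $P_\tau$ is $P_\tau/p$, which has mean $1$ and second moment $1+1/p$. Thus, the Poisson variables contribute the factor $1$ if $\tau\ne\tau'$, and the factor
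\[
W=(1+d^2q^2)^N
\]
if $\tau=\tau'$. If $\ell=q$, put $W=1$ instead. For independent uniform $\tau,\tau'$, the variable $G$ is a geometric variable with parameter $1/2$, truncated at $\ell$. If $e^v\le6/5$, then $e^v/2\le e^{-1/2}$ and
\begin{equation}\label{second}
\E\Lambda^2\le e^{16v}\left\{\frac1{2-e^v}+e^{-\ell/2}(W-1)\right\}.
\end{equation}

(ii) Take $\ell=q$ and $d=cd_S(N,m)$. The errors are Gaussian with covariance matrix $\Gamma$, so they satisfy Assumption~\ref{A2}. Since $q+1\le2L$, we have $v\le2c^2$. Also $W=1$. The right-hand side of \eqref{second} tends to one as $c\to0$, and \eqref{lecam} gives the claim.

(i) Take $d=cd_W(N,m)$ with $c\le1/2$, and $\ell=\min\{q,\lceil A\kappa\rceil\}$ with $A>4$. Since $\kappa\ge1/2$,
\[
v\le\frac{c^2(A\kappa+2)}\kappa\le c^2(A+4).
\]
If $\ell=q$, then $W=1$. Otherwise $\ell\ge A\kappa$. Using $q\le2L$ and $\log(1+x)\ge x/(1+x)$, we get
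\[
d^2q^2\le\frac{4c^2x^2}{\log(1+x)}\le x(1+x),\qquad W\le(1+x)^{2N}=e^{2\kappa}.
\]
In both cases, $e^{-\ell/2}(W-1)\le e^{-(A/2-2)\kappa}\le e^{-(A-4)/4}$. Choosing first $A$ large and then $c$ small makes \eqref{second} at most $1+4\alpha^2$, uniformly in $N$, $m$ and $T$. Now apply \eqref{lecam}.

It remains to bound the exponential moment. Note that $d\le1$. The sawteeth have disjoint supports, so $\eps_{i,t}$ is a centred normal variable with variance at most one, plus possibly an independent term $a(P_\theta-p)$ with $0\le a\le d$. The inequality $e^{\pm a}-1\mp a\le a^2$ for $0\le a\le1$ gives
\[
\log\E e^{\pm a(P_\theta-p)}\le pd^2=q^{-2}\le1.
\]
Thus, $\E e^{|\eps_{i,t}|}\le2e^{3/2}<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pooled}]
Let $\varphi$ be the $2T$-periodic sequence equal to $1/2$ on $\{1,\ldots,T\}$ and to $-1/2$ on $\{-T+1,\ldots,0\}$. Define
\[
\eps_{i,t}=Nd\sum_{u=1}^{2T}P_{i,u}\,\varphi(t-u),
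\]
where the $P_{i,u}$ are iid Poisson with mean $p=2/(N^2d^2T)$. These sequences are strictly stationary with mean zero and variance one. Their sum over $i$ is a function of the counts $Q_u=\sum_iP_{i,u}$, which are iid Poisson with mean $Np$.

Take $\mu_i=0$ under the null hypothesis. Under the alternative, take $\mu_i=-d/2$, $\delta_i=d$, and $\tau$ uniform on $J=\{m,\ldots,T-m\}$. On $\{1,\ldots,T\}$, we have $f_\tau(t)-1/2=\varphi(t-\tau)$. The effect of the alternative on the pooled series is therefore to replace $Q_\tau$ by $Q_\tau+1$. The likelihood ratio of the counts is
\[
\Lambda=\frac1{|J|}\sum_{\tau\in J}\frac{Q_\tau}{Np},\qquad\E\Lambda^2-1=\frac1{Np|J|}\le\frac32Nd^2,
\]
because $|J|\ge T/3$. Inequality \eqref{lecam} holds for pooled tests and gives the first bound. The second bound follows from the Cauchy--Schwarz inequality,
\[
1=(\E\Lambda)^2\le\E\min(1,\Lambda)\cdot\E\{\Lambda\max(1,\Lambda)\}\le\E\min(1,\Lambda)\cdot(1+\E\Lambda^2).\qedhere
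\]
\end{proof}

\end{document}
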